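\documentclass[10pt]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\range}{\mathcal{R}}
\newcommand{\krylov}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\LOCG}{LOCG}
\allowdisplaybreaks

\title{An Exponential Gain from Historical Terms in the Convergence Bounds of Extended LOBPCG for Clustered Eigenvalues}
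\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the effect of keeping $m_h$ previous iterates in the search subspace of the LOBPCG method for a Hermitian matrix. The preconditioners may change at every step, but they are assumed to be positive definite and uniformly spectrally equivalent to a shifted inverse of the matrix. Let $\kappa_j$ be the condition number formed with the gap between the wanted eigenvalue and the $j$th eigenvalue above it. We prove that, for every $p\ge1$, the logarithm of the eigenvalue error decreases on average by at least
\[
\frac1{100}\min\left\{\frac1{\kappa_{p+1}},\ \frac1{\kappa_1}\exp\frac{m_h+1}{100\,p\,\kappa_{p+1}}\right\}
\]
per step. Thus the guaranteed speed grows exponentially with $m_h$ until the $p$ nearest eigenvalues no longer matter. For the smallest Ritz value the estimate is non-asymptotic: it holds for any $m_h+1$ steps spent between two consecutive eigenvalues, with $\kappa_j$ evaluated at the Ritz value from which these steps start. For the $i$th Ritz value of a block it holds asymptotically, provided that this value starts below the $(i+1)$st eigenvalue. For one vector, $p\ge3$, $m_h\ge3p$ and $\kappa_1>\kappa_{p+1}\ge400$, we construct step-dependent preconditioners which show that only the two numerical constants can be improved. The main tool is a multi-point version of Temple's inequality.
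\end{abstract}

\smallskip
{\bf Keywords.} Clustered eigenvalues, convergence rate, LOBPCG, variable preconditioning, Temple's inequality

\smallskip
{\bf AMS subject classifications.} 65F15, 15A42

\section{Introduction}\label{sec:intro}
Many gradient-type methods minimize the objective function over a small subspace at each step. Steepest descent searches along the gradient. The locally optimal form of the conjugate gradient method adds the previous iterate, and the supermemory gradient method \cite{CL} adds several previous iterates. For a quadratic function and a fixed preconditioner, the iterates beyond the first contribute nothing. For other problems it is much less clear what they contribute.

The smallest eigenvalue of a Hermitian matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$ is the minimum of the Rayleigh quotient $\rho(x)=x^{\HH}Ax/x^{\HH}x$. The locally optimal method for this function, in block form, is Knyazev's LOBPCG \cite{Kny}. Shen and Liang \cite{SL} study the family $\LOCG(n_b,m_e,m_h)$ with block size $n_b$, Krylov degree $m_e$ and $m_h$ historical iterates. They observe that historical terms need no additional matrix-vector products, and they report that these terms help in experiments. Their estimates for $m_h\ge2$ contain a parameter that depends on the run and has only a trivial a priori bound. They leave open how the benefit of history depends on $m_h$ and on the spectrum of $A$. This is the question of the present paper.

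The earlier results that bear on it are of three kinds. First, there are the estimates for preconditioned gradient iterations \cite{Sam,KN,Ney} and their asymptotic improvements for one historical term \cite{OvI,OvII,BL}. For a single vector, all of them guarantee a decrease of the logarithmic error per step that is proportional to $\lambda_2-\lambda_1$ when this gap is small. Second, there are remedies for small gaps. One may enlarge the block until it covers the cluster \cite{Ov06,ZN}, or retain additional Ritz vectors at restarts \cite{SSW}. Unrestarted Krylov methods need no remedy, because a few small gaps enter their iteration counts only logarithmically \cite{Saad,AL,MMM}. The proofs use optimality over a whole Krylov subspace, which is lost once the history is truncated or the preconditioner varies. Third, there are results on memory in related problems. Knyazev and Lashuk \cite{KL} showed that for linear systems with variable preconditioners no amount of history improves the worst-case bound of steepest descent. Recent papers study windows of gradients and steps in convex minimization \cite{KDG} and windows in Anderson acceleration \cite{LZ}.

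We show that the historical terms are themselves a remedy for small gaps, and we determine how many are needed. Let $\lambda_0<\lambda_1<\lambda_2$, let the preconditioners be spectrally equivalent to $(A-\lambda_0I)^{-1}$ with ratio $\nu$, and put
\begin{equation}\label{eq:kappa}
\kappa_j=\nu\,\frac{\lambda_{1+j}-\lambda_0}{\lambda_{1+j}-\lambda_1},\qquad \kappa_1\ge\kappa_2\ge\cdots.
\end{equation}
Without history the guaranteed speed is of order $1/\kappa_1$. If $\lambda_2,\dots,\lambda_{p+1}$ were deflated exactly, it would be of order $1/\kappa_{p+1}$. We prove that, from any start below $\lambda_2$, \emph{every $O(p\kappa_{p+1})$ historical terms double the guaranteed speed, until it reaches the order $1/\kappa_{p+1}$}. In the worst case over step-dependent preconditioners this law is sharp, for $p\ge3$, $m_h\ge3p$ and $\kappa_{p+1}\ge400$. We know of no earlier a priori estimate for this family in which the gain from history is unbounded. Our constants are not optimized, and for small $m_h$ the earlier estimates are numerically better.

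The proof does not compare the iterates with a polynomial iteration. It rests on an inequality between the residuals of several iterates and the product of several eigenvalue gaps. For one iterate this is the inequality of Temple and Kato \cite{Tem,Kato}. The argument uses the interlacing of harmonic Ritz values, as in Lehmann's bounds \cite{Bea}. Determinants also underlie Kaporin's analysis of the conjugate gradient method \cite{Kap}.

Section~\ref{sec:prelim} describes the algorithm and develops the tools. Section~\ref{sec:main} contains the convergence estimates and the statement of their sharpness. Section~\ref{sec:concl} discusses matrix pencils and convex minimization. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminary}\label{sec:prelim}
Throughout, $A\in\mathbb{C}^{n\times n}$ is Hermitian and arithmetic is exact. We write $\range(X)$ for the column space of $X$, $\krylov_m(A,X)=\range([X,AX,\dots,A^mX])$, and $\N{x}_K^2=x^{\HH}Kx$. The positive part $M_+$ of a Hermitian matrix $M$ is obtained by replacing its negative eigenvalues by zero. The $q$th elementary symmetric polynomial is $E_q$, with $E_0=1$. For a matrix, $E_q(M)$ is the sum of the principal minors of order $q$.

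\begin{algorithm}[ht]
\caption{$\LOCG(n_b,m_e,m_h)$}\label{alg}
\begin{algorithmic}[1]
\State Let $X_0=[x_{0;1},\dots,x_{0;n_b}]$ consist of orthonormal Ritz vectors of an initial subspace, with Ritz values $\rho_{0;1}\le\dots\le\rho_{0;n_b}$. Put $X_j=0$ for $j<0$.
\For{$k=0,1,\dots$}
\State Choose a preconditioner $K_k$ and form
\[
\cS_k=\sum_{j=1}^{n_b}\krylov_{m_e}\big(K_k(A-\rho_{k;j}I),x_{k;j}\big)+\range([X_{k-1},\dots,X_{k-m_h}]).
\]
\State Let $\rho_{k+1;1}\le\dots\le\rho_{k+1;n_b}$ be the smallest Ritz values of $A$ in $\cS_k$, and let $X_{k+1}$ consist of corresponding orthonormal Ritz vectors.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the method of \cite{SL}, with the Krylov subspaces generated by the shifted matrix as in \cite{GY}. The case $m_e=m_h=1$ is LOBPCG. Let $R_k=AX_k-X_k\diag(\rho_{k;1},\dots,\rho_{k;n_b})$. Our convergence estimates hold for any subspaces $\cS_k$ and matrices $K_k$ such that
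\begin{equation}\label{eq:incl}
\range([X_k,X_{k-1},\dots,X_{k-m_h},K_kR_k])\subseteq\cS_k .
\end{equation}
In particular they cover Davidson's method without restarts. The usual assumption on the preconditioners is that, for some $\lambda_0<\lambda_1$ and $\nu\ge1$,
\begin{equation}\label{eq:P}
\nu^{-1}(A-\lambda_0I)^{-1}\preceq K_k\preceq(A-\lambda_0I)^{-1}\qquad\text{for all }k.
\end{equation}
The scaling of $K_k$ is immaterial. We measure the asymptotic speed of the $i$th Ritz value by
\[
\Gamma_i=\liminf_{k\to\infty}\frac1k\ln\frac1{\rho_{k;i}-\lambda_i},
\]
which is $+\infty$ if the error vanishes at some step. Given $\kappa_1\ge\kappa_2\ge\cdots\ge1$, define
\begin{equation}\label{eq:gamma}
\gamma_p(N)=\frac1{100}\min\left\{\frac1{\kappa_{p+1}},\ \frac1{\kappa_1}\exp\frac{N}{100\,p\,\kappa_{p+1}}\right\},
\qquad
c_{N,J}=\prod_{j=0}^{J-1}\frac{N+j}{J+j}\ge\Big(\frac N{2J}\Big)^J .
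\end{equation}
Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|cl|}
\hline
setting & earlier bound & \multicolumn{2}{c|}{this paper}\\
\hline
every run & $\gtrsim1/\kappa_1$ & $\gtrsim\min\{\kappa_{p+1}^{-1},\kappa_1^{-1}\ee^{cm_h/(p\kappa_{p+1})}\}$ & Theorems~\ref{thm:main}, \ref{thm:block}\\
every run, $m_h\ge100\kappa_2$ & $\gtrsim1/\kappa_1$ & $\gtrsim\kappa_2^{-1}(1+\ln(\kappa_1/\kappa_2))^{-1}$ & Theorem~\ref{thm:pair}\\
some run of $\LOCG(1,1,m_h)$ & --- & $\lesssim\min\{\kappa_{p+1}^{-1},\kappa_1^{-1}\ee^{Cm_h/(p\kappa_{p+1})}\}$ & Theorem~\ref{thm:sharp}\\
\hline
\end{tabular}
\caption{Bounds for $\Gamma_{n_b}$ when $\rho_{0;n_b}<\lambda_{n_b+1}$, up to absolute constants, with the gaps in $\kappa_j$ measured from $\lambda_{n_b}$. The last row uses step-dependent preconditioners and needs $p\ge3$, $m_h\ge3p$, $\kappa_1>\kappa_{p+1}\ge400$.}
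\label{tab}
\end{table}

We call unit vectors $y_1,\dots,y_J$ with $\theta_a=\rho(y_a)$ a \emph{Ritz chain} if
\[
\theta_1\ge\dots\ge\theta_J\qquad\text{and}\qquad y_a^{\HH}(A-\theta_bI)y_b=0\quad\text{for }a\le b .
\]
A subsequence of a Ritz chain is a Ritz chain. The residuals in $R_{k+1}$ are orthogonal to $\cS_k$, and $\rho_{k+1;i}\le\rho_{k;i}$ by the Courant--Fischer theorem. Hence \eqref{eq:incl} implies that
\begin{equation}\label{eq:chain}
x_{k;i},x_{k+1;i},\dots,x_{k+N;i}\quad\text{is a Ritz chain whenever }N\le m_h+1 .
\end{equation}
This is the only way in which the history enters our estimates.

In Lemmas~\ref{lem:temple} and \ref{lem:window}, $\lambda$ is a real number and
\begin{equation}\label{eq:Phi}
H=(A-\lambda I)_+,\qquad \Phi=H^{1/2}\Psi H^{1/2},
\end{equation}
where $\Psi$ is a positive definite operator on $\range(H)$ with eigenvalues $\psi_1\le\psi_2\le\cdots$. In the applications, $y^{\HH}\Phi y$ is essentially a squared residual norm. Since $\Phi\succeq\psi_1H\succeq\psi_1(A-\lambda I)$, every unit vector $y$ satisfies
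\begin{equation}\label{eq:floor}
y^{\HH}\Phi y\ge\psi_1(\rho(y)-\lambda).
\end{equation}

\begin{lemma}[multi-point Temple inequality]\label{lem:temple}
Let $y_1,\dots,y_J$ be a Ritz chain with $\theta_1>\dots>\theta_J>\lambda$. Put $\varepsilon_a=\theta_a-\lambda$ and $\phi_a=y_a^{\HH}\Phi y_a/\varepsilon_a$. Let $\Sigma$ be the real symmetric matrix with $\Sigma_{ab}=\sqrt{\varepsilon_b/\varepsilon_a}$ for $a\le b$. Then $J\le\rank H$, and for $0\le p\le J$,
\begin{equation}\label{eq:temple}
E_{J-p}(\phi_1,\dots,\phi_J)\ \ge\ \frac{\det\Sigma}{E_p(\Sigma)}\prod_{j=p+1}^J\psi_j .
\end{equation}
The principal minor of $\Sigma$ with indices $a_1<\dots<a_q$ equals
\begin{equation}\label{eq:minor}
\prod_{l=1}^{q-1}\Big(1-\frac{\varepsilon_{a_{l+1}}}{\varepsilon_{a_l}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Subtracting from each row of $[\varepsilon_{\max(a,b)}]$ the next row shows that its determinant is $\varepsilon_J\prod_{a<J}(\varepsilon_a-\varepsilon_{a+1})$. The same holds for its principal submatrices, and a diagonal scaling gives \eqref{eq:minor}. In particular $\Sigma\succ0$.

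Let $Y$ have the columns $y_a/\sqrt{\varepsilon_a}$, and put $G=Y^{\HH}(A-\lambda I)Y$ and $Q=Y^{\HH}\Phi Y$. For $a\le b$ the chain property gives $y_a^{\HH}(A-\lambda I)y_b=\varepsilon_b\,y_a^{\HH}y_b$. So $G$ is the entrywise product of $\Sigma$ and $C=[y_a^{\HH}y_b]$. A theorem of Bapat and Sunder \cite{BS} states that if $\Sigma$ is Hermitian and $C$ is positive semidefinite with unit diagonal, then the eigenvalues of their entrywise product are majorized by those of $\Sigma$. Hence $G\succ0$, and therefore $J\le\rank H$.

For $p=J$ both sides of \eqref{eq:temple} equal $1$, so let $q=J-p\ge1$. Denote by $\pi_q(\cdot)$ the product of the $q$ smallest eigenvalues. The function $\xi\mapsto\min_{|S|=q}\sum_{j\in S}\ln\xi_j$ is symmetric and concave, so the majorization yields
\begin{equation}\label{eq:piq}
\pi_q(G)\ge\pi_q(\Sigma)\ge\det\Sigma/E_p(\Sigma).
\end{equation}

We have $G\preceq Y^{\HH}HY$, so $H^{1/2}Y$ has full column rank. The eigenvalues of the pencil $(Q,Y^{\HH}HY)$ are the Ritz values of $\Psi$ in $\range(H^{1/2}Y)$, and the $j$th smallest of them is at least $\psi_j$. Replacing $Y^{\HH}HY$ by the smaller matrix $G$ can only increase them. Thus the $j$th smallest eigenvalue of $M=G^{-1/2}QG^{-1/2}$ is at least $\psi_j$. With $\wedge^q$ denoting the $q$th compound matrix,
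\[
E_q(Q)=\tr\big(\wedge^qG\cdot\wedge^qM\big)\ge\pi_q(G)\,\tr\wedge^qM\ge\pi_q(G)\prod_{j=p+1}^J\psi_j .
\]
The diagonal entries of $Q$ are the $\phi_a$, so Hadamard's inequality gives $E_q(Q)\le E_q(\phi_1,\dots,\phi_J)$. Together with \eqref{eq:piq} this proves \eqref{eq:temple}.
\end{proof}

\begin{remark}
Suppose that $\lambda=\lambda_i<\theta_J<\dots<\theta_1<\lambda_{i+1}$, and take $\Phi=H(A-\theta_1I)\preceq(A-\lambda_iI)(A-\theta_1I)$. Then $y_a^{\HH}\Phi y_a\le\N{Ay_a-\theta_ay_a}^2$, and the case $p=0$ gives
\[
\prod_{a=1}^J\N{Ay_a-\theta_ay_a}^2\ \ge\ (\theta_J-\lambda_i)\prod_{a=1}^{J-1}(\theta_a-\theta_{a+1})\prod_{j=1}^J(\lambda_{i+j}-\theta_1).
\]
For $J=1$ this is the Temple--Kato inequality. Applying that inequality to each $y_a$ separately would use the smallest gap $J$ times. Along a chain, each gap is used only once.
\end{remark}

The next lemma selects the iterates to which Lemma~\ref{lem:temple} will be applied.

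\begin{lemma}\label{lem:select}
Let $\delta_0,\dots,\delta_{N-1}>0$ have sum $D$, and let $1\le J\le N$. There are indices $0\le t_1<\dots<t_J<N$ such that
\[
D\prod_{a=1}^{J-1}\ \sum_{t_a\le s<t_{a+1}}\delta_s\ \ge\ c_{N,J}\prod_{a=1}^J\delta_{t_a}.
\]
The same statement holds with the sums taken over $t_a<s\le t_{a+1}$.
\end{lemma}

\begin{proof}
A set $T=\{t_1<\dots<t_J\}$ divides the cycle $\mathbb{Z}/N\mathbb{Z}$ into $J$ arcs $[t_a,t_{a+1})$, where $t_{J+1}=t_1+N$. Consider all choices of $T$ together with one point $s_a$ in each arc. Their number is
\[
\mathcal N=\frac NJ\sum_{l_1+\dots+l_J=N}l_1\cdots l_J=\frac NJ\binom{N+J-1}{2J-1}=c_{N,J}\binom NJ .
\]
Assign to each choice the number $\prod_a\delta_{s_a}/\delta_{t_a}$. The product of all these numbers is a monomial in the $\delta_s$ of total degree zero that is invariant under rotations of the cycle. It therefore equals $1$. By the inequality of arithmetic and geometric means, their sum is at least $\mathcal N$. Hence some $T$ satisfies $\prod_{a\le J}\sum_{s\in[t_a,t_{a+1})}\delta_s\ge c_{N,J}\prod_a\delta_{t_a}$. The sum over the last arc is at most $D$. For the second statement, reverse the order of the $\delta_s$.
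\end{proof}

\begin{lemma}\label{lem:window}
In \eqref{eq:Phi}, suppose that $\kappa_j:=1/\psi_j\ge1$ for all $j$. Let $y_0,\dots,y_N$ be a Ritz chain with $N\ge1$ and $\theta_N>\lambda$, and put $\delta_s=\theta_s-\theta_{s+1}$. Assume that
\begin{equation}\label{eq:decrease}
\text{either}\quad y_s^{\HH}\Phi y_s\le\delta_s\ \text{ for all }s<N,\qquad\text{or}\quad y_{s+1}^{\HH}\Phi y_{s+1}\le\delta_s\ \text{ for all }s<N .
\end{equation}
Then $N<\rank H$, and $\Lambda=\ln\frac{\theta_0-\lambda}{\theta_N-\lambda}$ satisfies
\[
\ee^{\Lambda}\ge1+\frac{c_{N,J}}{\kappa_1\cdots\kappa_J}\quad(1\le J\le N),\qquad\qquad
\Lambda\ge N\gamma_p(N)\quad(1\le p<\rank H).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:floor} and \eqref{eq:decrease}, $\delta_s\ge\psi_1(\theta_{s+1}-\lambda)>0$. So $N<\rank H$ by Lemma~\ref{lem:temple}, and
\begin{equation}\label{eq:SD}
\Lambda\ge N\ln(1+\psi_1)\ge N/(2\kappa_1).
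\end{equation}
Choose $t_1,\dots,t_J$ by Lemma~\ref{lem:select}. In the first case of \eqref{eq:decrease} use the first statement of that lemma and the subchain $(y_{t_a})$. In the second case use the second statement and the subchain $(y_{t_a+1})$. Let $\varepsilon_a$, $\phi_a$ and $\Sigma$ refer to this subchain. In both cases $\varepsilon_a\phi_a\le\delta_{t_a}$, and the sums in Lemma~\ref{lem:select} equal $\varepsilon_a-\varepsilon_{a+1}$. Hence
\begin{equation}\label{eq:selected}
\frac{\phi_1\cdots\phi_J}{\det\Sigma}\le\frac{\prod_a\delta_{t_a}}{\varepsilon_J\prod_{a<J}(\varepsilon_a-\varepsilon_{a+1})}\le\frac{\theta_0-\theta_N}{c_{N,J}(\theta_N-\lambda)}=\frac{\ee^\Lambda-1}{c_{N,J}} .
\end{equation}
The first claim now follows from \eqref{eq:temple} with $p=0$.

For the second claim, let $1\le p\le J$. By \eqref{eq:floor}, $\phi_a\ge\psi_1$, and so
\[
E_{J-p}(\phi_1,\dots,\phi_J)\le2^J\psi_1^{-p}\phi_1\cdots\phi_J .
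\]
By \eqref{eq:minor} and $1-\xi\le\ln(1/\xi)$, a principal minor of $\Sigma$ of order $p$ is a product of $p-1$ positive factors whose sum is at most $\Lambda$. Since $(p-1)^{p-1}\ge(p/2)^p$, with $0^0=1$, we get $E_p(\Sigma)\le2^J(2/p)^p\Lambda^{p-1}$. Insert these two bounds in \eqref{eq:temple}, and use \eqref{eq:selected} and $\ee^\Lambda-1\le\Lambda\ee^\Lambda$. The result is
\begin{equation}\label{eq:lambert}
\Lambda^p\ee^{\Lambda}\ \ge\ \Big(\frac{p\,\kappa_{p+1}}{2\kappa_1}\Big)^p\Big(\frac N{8J\kappa_{p+1}}\Big)^J\qquad(p\le J\le N).
\end{equation}

Put $u=\Lambda/p$ and $v=N/(p\kappa_{p+1})$, so that $\Lambda/N=u/(v\kappa_{p+1})$. If $v<22$, the claim follows from \eqref{eq:SD}. If $u\ge v/100$, it is immediate. Otherwise take $J=\lfloor pv/22\rfloor\ge p$. Since $22/8>\ee$ and $J/p\ge v/22-1$, the $p$th root of \eqref{eq:lambert} gives $u\ee^u\ge\frac{\kappa_{p+1}}{2\ee\kappa_1}\ee^{v/22}$. Using $u<v/100$, $\frac1{22}-\frac2{100}>\frac1{40}$ and $\ee^{\xi}\ge\ee\,\xi$, we obtain
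\[
u\ge\frac{\kappa_{p+1}}{2\ee\kappa_1}\,\ee^{v/100}\,\ee^{v/40}\ge\frac{v\,\kappa_{p+1}}{80\kappa_1}\,\ee^{v/100}.
\]
Thus $\Lambda/N\ge\gamma_p(N)$ in this case too.
\end{proof}

\section{Main results}\label{sec:main}
Lemma~\ref{lem:window} reduces a convergence estimate to the one-step condition \eqref{eq:decrease}. We verify this condition here for the smallest Ritz value. The proofs of Theorems~\ref{thm:block}--\ref{thm:sharp} are in Appendix~\ref{sec:proofs}.

\subsection{The smallest Ritz value}\label{sec:smallest}
Write $\rho_k=\rho_{k;1}$ and $x_k=x_{k;1}$. The block size is arbitrary, and the error need not be small.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:incl} and \eqref{eq:P}. Let $1\le N\le m_h+1$, and suppose that $\lambda_i<\rho_{k+N}\le\rho_k<\lambda_{i+1}$ for some $i$. Put
\begin{equation}\label{eq:kappa-k}
\kappa_j=\nu\,\frac{\rho_k-\lambda_0}{\lambda_i-\lambda_0}\cdot\frac{\lambda_{i+j}-\lambda_0}{\lambda_{i+j}-\rho_k},\qquad1\le j\le n-i .
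\end{equation}
Then $N<n-i$, and
\begin{subequations}
\begin{align}
\frac{\rho_{k+N}-\lambda_i}{\rho_k-\lambda_i}&\le\Big(1+\frac{c_{N,J}}{\kappa_1\cdots\kappa_J}\Big)^{-1}\le\prod_{j=1}^J\frac{2J\kappa_j}N &&\text{for }1\le J\le N,\label{eq:main-a}\\
\frac{\rho_{k+N}-\lambda_i}{\rho_k-\lambda_i}&\le\exp\big(-N\gamma_p(N)\big)&&\text{for }1\le p<n-i .\label{eq:main-b}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
After a shift we may assume $\lambda_0=0$, so that $A\succ0$. Consider one of the $N$ steps. Denote its iterate, Ritz value, residual and preconditioner by $x$, $\rho$, $r$ and $K$. Let $\rho'$ be the next Ritz value and $\delta=\rho-\rho'$.

Choose $\alpha$ so that $w=Kr-\alpha x$ satisfies $w^{\HH}Ax=0$. Then $\N r_K^2=w^{\HH}r=-\rho\,w^{\HH}x$. For $F=A-\rho'I$ this gives
\[
x^{\HH}Fx=\delta,\qquad w^{\HH}Fx=\frac{\rho'}\rho\N r_K^2,\qquad w^{\HH}Fw\le w^{\HH}Aw\le r^{\HH}KAKr\le\N r_K^2 .
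\]
The search subspace contains $x$ and $w$, and $F$ is positive semidefinite on it. The Cauchy--Schwarz inequality and \eqref{eq:P} therefore yield
\[
\N r_{A^{-1}}^2\le\nu\N r_K^2\le\nu(\rho/\rho')^2\delta .
\]
Since $x^{\HH}A^{-1}x=1/\rho+\N r_{A^{-1}}^2/\rho^2$ and $\lambda_i<\rho'\le\rho\le\rho_k$, it follows that
\[
x^{\HH}(A-\lambda_iI)(I-\rho_kA^{-1})x=\frac{(\rho-\lambda_i)(\rho-\rho_k)}\rho+\frac{\lambda_i\rho_k}{\rho^2}\N r_{A^{-1}}^2\le\frac{\nu\rho_k}{\lambda_i}\,\delta .
\]
The matrix on the left is nonnegative on the eigenvectors for $\lambda_1,\dots,\lambda_i$. So the inequality remains true when $A-\lambda_iI$ is replaced by $H=(A-\lambda_iI)_+$. Thus the first case of \eqref{eq:decrease} holds for $\Phi=\frac{\lambda_i}{\nu\rho_k}H(I-\rho_kA^{-1})$, and the corresponding $\psi_j$ are the reciprocals of the numbers \eqref{eq:kappa-k}. Apply Lemma~\ref{lem:window} to the chain \eqref{eq:chain}.
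\end{proof}

If $\rho_0<\lambda_2$, the theorem shows that $\rho_k\to\lambda_1$. The numbers \eqref{eq:kappa-k} then decrease to \eqref{eq:kappa}, and with these limits
\begin{equation}\label{eq:asymp}
\Gamma_1\ge\gamma_p(m_h+1).
\end{equation}

The estimate \eqref{eq:main-a} involves the geometric mean of $\kappa_1,\dots,\kappa_J$ in place of the largest of them. The choice $J=\lfloor N/(6\kappa_{p+1})\rfloor$ gives
\begin{equation}\label{eq:outlier}
\frac{\rho_{k+N}-\lambda_i}{\rho_k-\lambda_i}\le\exp\Big(1-\frac N{6\kappa_{p+1}}\Big)\prod_{j=1}^p\frac{\kappa_j}{\kappa_{p+1}},
\end{equation}
which is trivially true if $J=0$. This has the form of the classical bounds for conjugate gradients with isolated small eigenvalues \cite{AL}, with $\kappa_{p+1}$ in place of its square root. It holds in each window of $N\le m_h+1$ steps, whatever happened before the window.

\subsection{Larger Krylov subspace}\label{sec:krylov}
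The square root is recovered by increasing $m_e$. Consider Algorithm~\ref{alg} without a preconditioner, so that $\cS_k\supseteq\krylov_{m_e}(A,X_k)$. Then \eqref{eq:incl} holds with $K_k=q(A)$ for any polynomial $q$ of degree less than $m_e$. For $\lambda_i<\lambda_n$ put $\tau=(\lambda_n-\lambda_i)/m_e^2$ and
\begin{equation}\label{eq:q}
q(\xi)=\frac34\cdot\frac{1-\pi(\xi)}{\xi-\lambda_i+\tau},\qquad
\pi(\xi)=\mathcal T_{m_e}\Big(\frac{\lambda_n+\lambda_i-2\xi}{\lambda_n-\lambda_i}\Big)\Big/\mathcal T_{m_e}\Big(1+\frac2{m_e^2}\Big),
\end{equation}
where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. Since $\pi(\lambda_i-\tau)=1$, $q$ is a polynomial of degree $m_e-1$. From $\mathcal T_m(1+\xi)\ge1+m^2\xi$ for $\xi\ge0$ we get $|\pi|\le\frac13$ on $[\lambda_i,\lambda_n]$, and hence
\begin{equation}\label{eq:qbound}
\tfrac12\le(\xi-\lambda_i+\tau)\,q(\xi)\le1\qquad\text{on }[\lambda_i,\lambda_n].
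\end{equation}
Moreover $q>0$ to the left of $\lambda_i$, because $\pi'<0$ there. For $i=1$ we obtain \eqref{eq:P} with $\nu=2$ and $\lambda_0=\lambda_1-\tau$.

\begin{theorem}\label{thm:krylov}
Let $g_j=\lambda_{1+j}-\lambda_1$ with $g_1>0$, let $1\le p\le n-2$, and put $S=1+\sum_{j=1}^p\ln(g_{p+1}/g_j)$. Run $\LOCG(n_b,m_e,m_h)$ without a preconditioner, with
\[
m_e=\big\lceil\sqrt{g_{n-1}/g_{p+1}}\,\big\rceil,\qquad m_h\ge288\,S,\qquad\rho_0\le\lambda_1+g_1/2 .
\]
Then $\rho_k-\lambda_1\le\ee^{S-k/288}(\rho_0-\lambda_1)$ for all $k$.
\end{theorem}

\begin{proof}
Here $g_{p+1}/4\le\tau\le g_{p+1}$. So the numbers \eqref{eq:kappa-k} satisfy
\[
\kappa_j\le2\Big(1+\frac{g_1}{2\tau}\Big)\frac{g_j+\tau}{g_j-g_1/2}\le24\max\{1,g_{p+1}/g_j\}.
\]
Take $N=\lceil288S\rceil$ and $J=\lfloor N/144\rfloor$ in \eqref{eq:main-a}. Any $N$ consecutive steps multiply the error by at most $3^{-J}\ee^{S-1}\le\ee^{S-N/144}\le\ee^{-N/288}$. The claim follows because the error is nonincreasing and $N-1\le288S$.
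\end{proof}

For $n_b=1$ the error is thus reduced by a factor $\epsilon$ after $O\big(\sqrt{g_{n-1}/g_{p+1}}\,(S+\ln\frac1\epsilon)\big)$ matrix-vector products. As for the unrestarted Lanczos method, the gap beyond the cluster enters through its square root and the gaps inside it through logarithms. The search subspace has dimension at most $m_e+m_h+1$, although a window spans about $m_em_h$ products.

\subsection{More eigenvalues}\label{sec:block}
For the higher Ritz values we prove an asymptotic estimate. The eigenvalues $\lambda_1,\dots,\lambda_i$ may be multiple. We also relax \eqref{eq:P}, so that the large $\kappa_j$ may be caused either by close eigenvalues or by a few modes that the preconditioner treats badly.

\begin{theorem}\label{thm:block}
Assume \eqref{eq:incl}, and let $0\prec\underline K\preceq K_k\preceq\overline K$ for all $k$. Let $i\le n_b$ and $\rho_{0;i}<\lambda_{i+1}$. Put $H=(A-\lambda_iI)_+$. Let $L$ be the largest eigenvalue of $\overline KH$, let $\mu_1\le\mu_2\le\cdots$ be the nonzero eigenvalues of $\underline KH$, and put $\kappa_j=L/\mu_j$. Then, for $1\le N\le m_h+1$, $1\le J\le\min\{N,n-i\}$ and $1\le p<n-i$,
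\[
\Gamma_i\ge\frac1N\ln\Big(1+\frac{c_{N,J}}{\kappa_1\cdots\kappa_J}\Big)\qquad\text{and}\qquad\Gamma_i\ge\gamma_p(N).
\]
\end{theorem}

Both bounds remain true if the $\kappa_j$ are replaced by larger numbers. Under \eqref{eq:P}, and without a preconditioner by \eqref{eq:q}--\eqref{eq:qbound}, one may take respectively
\[
\kappa_j=\nu\,\frac{\lambda_{i+j}-\lambda_0}{\lambda_{i+j}-\lambda_i}\qquad\text{and}\qquad
\kappa_j=2+\frac{2(\lambda_n-\lambda_i)}{m_e^2(\lambda_{i+j}-\lambda_i)} .
\]
The case of most interest is $i=n_b$, when the end of the block cuts through a cluster. The estimates of \cite{Ov06,ZN} then depend on the small gap $\lambda_{n_b+1}-\lambda_{n_b}$, and the standard cure is to add vectors to the block. Theorem~\ref{thm:block} shows that enough historical terms give a speed of the order $1/\kappa_{p+1}$ without further applications of $A$ or $K_k$.

\subsection{A single close neighbour}\label{sec:pair}
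By Theorem~\ref{thm:block}, a history of length $O(p\kappa_{p+1}\ln(\kappa_1/\kappa_{p+1}))$ removes the influence of $p$ small gaps. If only one gap is small, a length independent of that gap already reduces its influence to a logarithm.

\begin{theorem}\label{thm:pair}
Under the assumptions of Theorem~\ref{thm:block}, let $i+2\le n$ and $m_h\ge100\kappa_2$. Then
\[
\Gamma_i\ge\frac1{100\,\kappa_2\,(1+\ln(\kappa_1/\kappa_2))}.
\]
\end{theorem}

\subsection{Sharpness}\label{sec:sharp}
For three or more close neighbours no such improvement is possible under \eqref{eq:P}.

\begin{theorem}\label{thm:sharp}
Let $p\ge3$, $m_h\ge3p$, $\nu\ge200$ and $0<\mu<1$. Let
\[
A=\diag\big(1,\ (1+\mu)I_p,\ 2I_{2m_h}\big),\qquad\lambda_0=0,
\]
so that \eqref{eq:kappa} gives $\kappa_1=\nu(1+\mu)/\mu$ and $\kappa_{p+1}=2\nu$. There are starting vectors arbitrarily close to the first eigenvector, and preconditioners $K_0,K_1,\dots$ satisfying \eqref{eq:P}, for which $\LOCG(1,1,m_h)$ has $\rho_0<\lambda_2$ and
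\[
\limsup_{k\to\infty}\frac1k\ln\frac1{\rho_k-\lambda_1}\ \le\ 800\min\left\{\frac1{\kappa_{p+1}},\ \frac1{\kappa_1}\exp\frac{600\,m_h}{p\,\kappa_{p+1}}\right\}.
\]
\end{theorem}

Every pair $\kappa_1>\kappa_{p+1}\ge400$ occurs in this family. In this range, \eqref{eq:asymp} and Theorem~\ref{thm:sharp} determine the worst-case speed as a function of $\kappa_1$, $\kappa_{p+1}$, $p$ and $m_h$, up to the two constants. In particular, when $\kappa_1/\kappa_{p+1}$ is large, a history of length of order
\[
p\,\kappa_{p+1}\ln(\kappa_1/\kappa_{p+1})
\]
is both sufficient and necessary to guarantee a speed of order $1/\kappa_{p+1}$.

The slow runs consist of episodes of about $m_h/(p-2)$ steps. In each episode the iterate moves along one direction inside the cluster, and the decrements of $\rho_k$ first grow and then decay geometrically. A direction is used again at the moment when its previous episode leaves the history.

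\section{Concluding remarks}\label{sec:concl}
We have bounded the benefit of historical terms a priori in terms of the spectrum. The results carry over to a pencil $A-\lambda B$ with $B\succ0$ by the congruence with $B^{-1/2}$. In \eqref{eq:P} one then replaces $A-\lambda_0I$ by $A-\lambda_0B$.

The product estimate \eqref{eq:main-a} is not special to the Rayleigh quotient. It also holds for the supermemory gradient method on convex functions that are not quadratic.

\begin{theorem}\label{thm:convex}
Let $f\in C^2(\mathbb{R}^n)$ satisfy $0\prec M\preceq\nabla^2f\preceq LI$, where the constant matrix $M$ has eigenvalues $\mu_1\le\dots\le\mu_n$. For each $k$, let $x_{k+1}$ minimize $f$ over an affine subspace that contains $x_k-\nabla f(x_k)$ and all $x_j$ with $\max\{0,k-m_h\}\le j\le k$. Then, for $N\le m_h+1$ and $1\le J\le\min\{N,n\}$,
\[
f(x_{k+N})-\min f\le\big(f(x_k)-\min f\big)\prod_{j=1}^J\frac{2JL}{N\mu_j}.
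\]
\end{theorem}

Two limitations should be noted. The slow runs of Theorem~\ref{thm:sharp} use a different preconditioner at every step. With a fixed preconditioner our estimates remain valid, but we do not claim that they are sharp. Also, we have not decided whether the case $p=2$ behaves as in Theorem~\ref{thm:pair} or as in Theorem~\ref{thm:sharp}.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Since $\lambda_i\le\rho_{0;i}$, we have $\lambda_i<\lambda_{i+1}$. Let $P$ be the orthogonal projector onto the invariant subspace for $\lambda_1,\dots,\lambda_i$. Let $Y_k=[x_{k;1},\dots,x_{k;i}]$ and $\cY_k=\range(Y_k)$, and let $P_k$ be the orthogonal projector onto $\cY_k$.

We first show that $P_k\to P$. The sums $\sum_{j\le i}\rho_{k;j}$ are nonincreasing and converge. Suppose that $Y_k\to Y$ and $K_k\to K\succ0$ along a subsequence, and put $R=AY-Y(Y^{\HH}AY)$. The sum of the Ritz values in $\range(Y-sKR)$ has derivative $-2\tr(R^{\HH}KR)$ at $s=0$. If $R\ne0$, then by continuity and Ky Fan's minimum principle, every late step of the subsequence would lower $\sum_{j\le i}\rho_{k;j}$ by a fixed amount. This is impossible. So $\range(Y)$ is an $i$-dimensional invariant subspace whose eigenvalues are less than $\lambda_{i+1}$, and it equals $\range(P)$. Hence $P_k\to P$ and $\rho_{k;i}\to\lambda_i$.

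We may assume that $\rho_{k;i}>\lambda_i$ for all $k$. Write $x'=x_{k+1;i}$, $\rho'=\rho_{k+1;i}$, $r'=Ax'-\rho'x'$ and $\delta=\rho_{k;i}-\rho'$. The symbol $o(\cdot)$ refers to $k\to\infty$. Choose a unit vector $z\in\cY_k$ orthogonal to $x_{k+1;1},\dots,x_{k+1;i-1}$. Then $z=cx'+d$, where $d\in\cS_k$ and $d\perp\cY_{k+1}$. The Ritz values in $\cS_k$ beyond the $i$th are at least $\lambda_{i+1}$, so
\[
\delta\ge z^{\HH}(A-\rho'I)z=d^{\HH}(A-\rho'I)d\ge(\lambda_{i+1}-\rho')\N d^2 .
\]
Thus $\N d^2=O(\delta)$ and $|c|\to1$. Since $P_{k+1}d=0$, we have $Pd=o(\N d)$. Therefore
\[
(A-\rho'I)d=Hd+o(\N d),\qquad d^{\HH}Hd\le(1+o(1))\,\delta .
\]
Apply $I-P_k$ to the identity $(A-\rho'I)z=cr'+(A-\rho'I)d$. As $P_kr'=0$ and $P_kH\to0$, the vector $v=(I-P_k)Az$ satisfies
\[
v=cr'+Hd+o(\N d).
\]
Now $v\in\range(R_k)$, so $K_kv\in\cS_k$ and $r'^{\HH}K_kv=0$. It follows that
\[
|c|\,\N{r'}_{K_k}\le\N{v-cr'}_{K_k}\le\N{Hd}_{\overline K}+o(\N d)\le\big(\sqrt L+o(1)\big)\sqrt\delta .
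\]
Next, $Hx'=(I-P)r'+(\rho'-\lambda_i)(I-P)x'$. Here $\N{(I-P)x'}\le\N{r'}/(\lambda_{i+1}-\rho')$, and $Pr'=o(\N{r'})$ because $P_kr'=0$. So $Hx'=r'+o(\N{r'})$, and $\N{Hx'}_{\underline K}^2\le(L+o(1))\,\delta$.

Fix $\xi\in(0,1)$ and put $\Phi=(\xi/L)H\underline KH$. This matrix has the form \eqref{eq:Phi} with $\psi_j=\xi/\kappa_j\le1$. We have shown that
\begin{equation}\label{eq:backward}
x_{k+1;i}^{\HH}\Phi x_{k+1;i}\le\rho_{k;i}-\rho_{k+1;i}\qquad\text{for all large }k .
\end{equation}
This is the second case of \eqref{eq:decrease}. Apply Lemma~\ref{lem:window} to successive chains \eqref{eq:chain}, and let $\xi\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
We keep the notation of the preceding proof. Let $\ell=\lfloor32\kappa_2\rfloor+1\le33\kappa_2$, and choose $\xi$ so close to $1$ that $\ell\psi_2\ge32$. Discard the finitely many initial steps that precede the validity of \eqref{eq:backward}, and divide the others into consecutive groups of $\ell$. Let $\Lambda_j$ be the decrease of $\ln(\rho_{k;i}-\lambda_i)$ in the $j$th group. As in \eqref{eq:SD}, $\Lambda_j\ge\ell\psi_1/2\ge\kappa_2/\kappa_1$. We claim that
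\begin{equation}\label{eq:doubling}
\max\{\Lambda_{j-1},\Lambda_{j+1}\}\ge\min\{1,2\Lambda_j\}\qquad\text{whenever }\Lambda_j<1 .
\end{equation}

Suppose that $\Lambda_{j-1},\Lambda_j,\Lambda_{j+1}<1$. In each of the groups $j-1$ and $j+1$ take a step with the least logarithmic decrease, and let $y_1$ and $y_2$ be the Ritz vectors that these steps produce. They form a Ritz chain, because $3\ell\le m_h$. By \eqref{eq:backward}, $\phi_1\le\ee^{\Lambda_{j-1}/\ell}-1\le2\Lambda_{j-1}/\ell$, and likewise $\phi_2\le2\Lambda_{j+1}/\ell$. Lemma~\ref{lem:temple} with $J=2$ and $p=1$ gives
\[
\phi_1+\phi_2\ge\tfrac12\psi_2(1-\ee^{-\Lambda_j})\ge\tfrac14\psi_2\Lambda_j .
\]
Hence $\Lambda_{j-1}+\Lambda_{j+1}\ge4\Lambda_j$, which proves \eqref{eq:doubling}.

Let $h=\lceil\log_2(\kappa_1/\kappa_2)\rceil$. By repeated use of \eqref{eq:doubling}, every late group is within distance $h$ of a group with $\Lambda_j\ge1$. Therefore $\Gamma_i\ge1/(\ell(2h+1))$. Finally, $2h+1\le3(1+\ln(\kappa_1/\kappa_2))$.
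\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $m=m_h$, $\beta=200/\nu\le1$ and
\[
\Xi=\exp\frac{3\beta m}{2p}=\exp\frac{600\,m}{p\,\kappa_{p+1}} .
\]
All vectors are real and are written as triples according to the three diagonal blocks of $A$. Fix any $T_0$ with $0<T_0\le\min\{\frac12,\mu\}$. The starting vectors below tend to the first eigenvector as $T_0\to0$. By the \emph{speed} of a run we mean the upper limit in the statement.

\medskip\noindent\emph{Step 1: a criterion for runs.}
Let $z_0,z_1,\dots$ satisfy $\rho(z_k)<\lambda_2$, and let $g_k$ be a nonzero multiple of the residual of $z_k$. Negative indices are ignored. Suppose that for all $k$:
\begin{itemize}
\item[(R1)] $g_k^{\TT}z_j=0$ for $k-m-1\le j\le k$;
\item[(R2)] some $s_k\in\spn\{z_{k-m},\dots,z_{k+1}\}$ satisfies $(g_k^{\TT}s_k)^2\ge\frac\beta{25}\N{g_k}^2\N{s_k}^2>0$.
\end{itemize}
We claim that the normalized $z_k$ are then a run of $\LOCG(1,1,m)$ with preconditioners satisfying \eqref{eq:P}.

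The preconditioners are obtained as in \cite{KL}. Let $\vartheta$ be the acute angle between the lines of $g_k$ and $s_k$, and let $\hat s$ be the orthogonal projection of $g_k$ onto $\spn\{s_k\}$. Since $\N{\hat s-g_k}=\N{g_k}\sin\vartheta$, there is a symmetric orthogonal matrix $Q$ with $(I+Q\sin\vartheta)g_k=\hat s$. The matrix $I+Q\sin\vartheta$ is positive definite, and its condition number is at most $4/\cos^2\vartheta\le100/\beta=\nu/2$. So a multiple $K_k$ of it satisfies $\nu^{-1}I\preceq K_k\preceq\frac12I$. This implies \eqref{eq:P}, because $I\preceq A\preceq2I$.

By (R1) and $g_k^{\TT}s_k\ne0$, the vector $s_k$ is not in the span of $z_{k-m},\dots,z_k$. Hence the search subspace is $\spn\{z_{k-m},\dots,z_{k+1}\}$. By (R1) for $k+1$, $z_{k+1}$ is a Ritz vector in this subspace. Its Ritz value is below $\lambda_2$, so it is the smallest one and it is simple. This proves the claim.

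\medskip\noindent\emph{Step 2: a recursion in $\mathbb{R}^d$.}
Given $\eta_i\in(0,1)$, put $\Delta_i=\eta_iT_i$ and $T_{i+1}=T_i-\Delta_i$. Start from mutually orthogonal vectors $\alpha_0,n_0,\dots,n_{d-2}$ with $\N{\alpha_0}^2=T_0$ and $\N{n_j}=1$, and define
\begin{equation}\label{eq:rec}
D_i=-\eta_i\alpha_i+\sqrt{(1-\eta_i)\Delta_i}\;n_i,\qquad\alpha_{i+1}=\alpha_i+D_i,\qquad n_{i+d-1}=D_i/\sqrt{\Delta_i}.
\end{equation}
Each step replaces $\alpha_i,n_i$ by another orthogonal basis of the same plane. By induction, $\alpha_i,n_i,\dots,n_{i+d-2}$ are mutually orthogonal, $\N{\alpha_i}^2=T_i$ and $\N{D_i}^2=\Delta_i$. In particular,
\begin{equation}\label{eq:orth}
D_j\perp\alpha_i\quad\text{for }0<i-j\le d-1,\qquad\quad D_j\perp D_i\quad\text{for }0<i-j\le d-2 .
\end{equation}

\medskip\noindent\emph{Step 3: a run of speed at most $48/\kappa_{p+1}$.}
Use \eqref{eq:rec} in the third block, with $d=m+2$ and $\eta_i=\eta=3\beta/50$. Put $z_k=(1,0,\alpha_k)$. Then $\rho(z_k)=1+T_k/(1+T_k)<\lambda_2$, and we may take $g_k=(-T_k,0,\alpha_k)$. Condition (R1) follows from \eqref{eq:orth}. For $s_k=z_{k+1}-z_k$ we have $-g_k^{\TT}s_k=\N{s_k}^2=\eta T_k$ and $\N{g_k}^2\le\frac32T_k$, which gives (R2). The speed is $-\ln(1-\eta)\le2\eta=3\beta/25=48/\kappa_{p+1}$.

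It remains to find a run of speed at most $2\beta\mu\Xi$, since this number is at most $800\,\Xi/\kappa_1$. If $\mu\Xi>\frac18$, the run just constructed will do. From now on, assume $\mu\Xi\le\frac18$.

\medskip\noindent\emph{Step 4: episodes and levels.}
Let $\ell=\lfloor(m-1)/(p-2)\rfloor$, so that $3\le\ell\le3m/p$. Choose lengths $\ell_i\in\{\ell,\ell+1\}$ that are periodic in $i$ with period $p-2$ and have sum $m-1$ over a period. Episode $i$ runs from $k_i$ to $k_{i+1}=k_i+\ell_i$, where $k_0=0$. Thus
\begin{equation}\label{eq:align}
k_i-m=k_{i-p+2}-1\qquad\text{for }i\ge p-2 .
\end{equation}
Give step $k_i+j$ the weight $w_{ij}=(1+\beta)^{\min\{j,\ell_i-1-j\}}$ for $0\le j<\ell_i$, and let $W_i=\sum_jw_{ij}$. Every weight is at most $\ee^{\beta\ell/2}\le\Xi$. Summing geometric series, and comparing the two possible lengths, we find
\[
3\le W_i\le\ell_i\Xi,\qquad\beta W_i\le4\Xi,\qquad W_{i'}\le2W_i\quad\text{for all }i,i' .
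\]
In particular $\beta\mu W_i\le\frac12$. Use \eqref{eq:rec} in the second block, with $d=p$ and
\[
\eta_i=\tfrac12\quad\text{for }i\le p-2,\qquad\quad\eta_i=\beta\mu W_i\quad\text{for }i\ge p-1 .
\]
Define levels $t_k$ by $t_{k_i}=T_i$ and $\tau_k:=t_k-t_{k+1}=\Delta_iw_{ij}/W_i$ for $k=k_i+j$. Then
\begin{align}
\tau_k&\ge\beta\mu T_i&&\text{for }k_i\le k<k_{i+1},\label{eq:tau1}\\
\min\{T_i-t_k,\ t_k-T_{i+1}\}&\le\frac2\beta\min\{\tau_{k-1},\tau_k\}&&\text{for }k_i<k<k_{i+1}.\label{eq:tau2}
\end{align}
The first inequality holds because $\eta_i\ge\beta\mu W_i$. For the second, let $k-k_i\le\ell_i/2$. Then $\tau_{k-1}\le\tau_k$, and $T_i-t_k$ is a geometric sum that is at most $\frac{1+\beta}\beta\tau_{k-1}$. The other half of the episode is symmetric.

\medskip\noindent\emph{Step 5: the iterates.}
For $k_i\le k\le k_{i+1}$ put
\[
a_k=\alpha_i+\frac{T_i-t_k}{\Delta_i}D_i,\qquad h_k=\frac\mu{1+(1-\mu)t_k}\in\big[\tfrac23\mu,\mu\big],\qquad\rho_k=1+\frac{\mu t_k}{1+t_k}<\lambda_2 .
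\]
We take $z_k=(1,a_k,f_k)$, with $f_k\in\mathbb{R}^{2m}$ to be chosen. A direct computation gives
\[
(A-\rho_kI)z_k=\frac\mu{1+t_k}\,g_k,\qquad g_k=(-t_k,\ a_k,\ f_k/h_k).
\]
Put $b_{jk}=t_k-a_j^{\TT}a_k$. Then (R1), whose case $j=k$ says that $\rho(z_k)=\rho_k$, is equivalent to
\begin{equation}\label{eq:gram}
f_j^{\TT}f_k=h_kb_{jk}\qquad\text{for }0\le k-j\le m+1 .
\end{equation}
We have $b_{00}=0$. For $k_i<k\le k_{i+1}$ and $0\le k-j\le m+1$, the relations \eqref{eq:orth} and \eqref{eq:align} leave three cases, in which $i'=i-p+1$:
\[
b_{jk}=\begin{cases}
(T_i-t_j)(t_k-T_{i+1})/\Delta_i&\text{if }j\ge k_i,\\
0&\text{if }k_i-m<j<k_i,\\
D_{i'}^{\TT}D_i/(W_{i'}W_i)&\text{if }j=k_i-m\text{ and }k=k_i+1 .
\end{cases}
\]
The last case occurs only for $i\ge p-1$, and then $j$ is the last interior index of episode $i'$.

Set $f_{k_i}=0$ for all $i$. We choose the interior vectors episode by episode. For interior indices $j\le k$ of episode $i$,
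\[
h_kb_{jk}=v_jv_k\,u_j,\qquad\text{where }v_k=h_k(t_k-T_{i+1}),\quad u_k=\frac{T_i-t_k}{\Delta_iv_k}.
\]
The positive numbers $v_k$ decrease with $k$, so the $u_k$ increase and $u_j=\min\{u_j,u_k\}$. The required Gram matrix is therefore positive semidefinite.

Let $\mathcal F\subseteq\mathbb{R}^{2m}$ be the orthogonal complement of the vectors $f_j$ of the preceding $p-2$ episodes. Its dimension is at least $m+1\ge\ell_i$, so the Gram matrix can be realized in $\mathcal F$. This settles \eqref{eq:gram} in the first two cases. In the third case, $f_j$ belongs to $\mathcal F$ by the construction of the episodes $i'+1,\dots,i-1$. Moreover
\[
\N{f_j}^2=h_j\Delta_{i'}\frac{W_{i'}-1}{W_{i'}^2},\qquad\N{f_k}^2=h_k\Delta_i\frac{W_i-1}{W_i^2},\qquad
\frac{(h_kb_{jk})^2}{\N{f_j}^2\N{f_k}^2}\le\frac{h_k/h_j}{(W_{i'}-1)(W_i-1)}\le\frac38 .
\]
So an orthogonal transformation of $\mathcal F$, applied to all the new vectors, gives $f_j^{\TT}f_k$ the required value. This establishes (R1).

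\medskip\noindent\emph{Step 6: the search directions.}
Let $k_i\le k<k_{i+1}$ and $d_k=(z_{k+1}-z_k)/\tau_k$. The first two components of $d_k$ are $0$ and $D_i/\Delta_i$. Since $h_k\le h_{k+1}\le\mu$,
\[
\N{f_{k+1}-f_k}^2\le h_{k+1}(b_{kk}-2b_{k,k+1}+b_{k+1,k+1})=h_{k+1}(\tau_k-\tau_k^2/\Delta_i)\le\mu\tau_k .
\]
So the third component of $d_k$ has norm at most $\sqrt{\mu/\tau_k}$. Next,
\[
\tau_k\,g_k^{\TT}d_k=g_k^{\TT}z_{k+1}=-\tau_k+\Big(\frac{h_{k+1}}{h_k}-1\Big)b_{k,k+1}.
\]
Here $0\le h_{k+1}/h_k-1\le\tau_k$ and $0\le b_{k,k+1}\le\Delta_i/4\le\frac1{16}$. Hence $|g_k^{\TT}d_k|\ge\frac{15}{16}$. Also,
\[
\N{g_k}^2=t_k^2+\N{a_k}^2+b_{kk}/h_k\le\tfrac32(t_k+b_{kk}/\mu).
\]
In each of the following cases, $s_k-d_k$ lies in the span of $z_{k-m},\dots,z_k$, so that $g_k^{\TT}s_k=g_k^{\TT}d_k$.
\begin{itemize}
\item If $k>k_i$, take $s_k=d_k-d_{k-1}$. Only its third component is nonzero, and $\N{s_k}^2\le4\mu/\tau_*$ with $\tau_*=\min\{\tau_{k-1},\tau_k\}$. Since $b_{kk}\le\min\{T_i-t_k,t_k-T_{i+1}\}$, the bounds \eqref{eq:tau1} and \eqref{eq:tau2} give $\N{g_k}^2\N{s_k}^2\le6(\mu t_k+b_{kk})/\tau_*\le18/\beta$.
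\item If $k=k_i$ and $i\le p-2$, take $s_k=d_k$. Then $b_{kk}=0$ and $\N{s_k}^2\le2/T_i+\mu/\tau_k$. By \eqref{eq:tau1}, $\N{g_k}^2\N{s_k}^2\le\frac32(2+1/\beta)\le18/\beta$.
\item If $k=k_i$ and $i\ge p-1$, take $s_k=d_k-\zeta d_{k-m}$ with $\zeta=\sqrt{(1-\eta_i)\Delta_{i'}/\Delta_i}$. Step $k-m$ is the last step of episode $i'$, and $n_i=D_{i'}/\sqrt{\Delta_{i'}}$. So by \eqref{eq:rec} the second component of $s_k$ is $-\alpha_i/T_i$. Furthermore $\zeta^2/\tau_{k-m}\le W_{i'}/\Delta_i\le2/\tau_k$. Hence $\N{s_k}^2\le1/T_i+6\mu/\tau_k$, and $\N{g_k}^2\N{s_k}^2\le\frac32(1+6/\beta)\le18/\beta$.
\end{itemize}
Since $(15/16)^2/18>1/25$, condition (R2) holds at every step.

Finally, $\rho_k-\lambda_1$ lies between $\frac23\mu t_k$ and $\mu t_k$. In episode $i\ge p-1$, which has $\ell_i$ steps, $\ln t_k$ decreases by $-\ln(1-\eta_i)\le2\beta\mu W_i\le2\beta\mu\Xi\,\ell_i$. So the speed of this run is at most $2\beta\mu\Xi$.
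\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We may assume that $\min f=0$ and $f(x_{k+N})>0$. The gradient step of length $1/L$ shows that
\[
\delta_s:=f(x_{k+s})-f(x_{k+s+1})\ge\N{\nabla f(x_{k+s})}^2/(2L)>0\qquad(0\le s<N).
\]
Choose $t_1,\dots,t_J$ by the first statement of Lemma~\ref{lem:select}. Put $y_a=x_{k+t_a}$, and let $y_{J+1}$ be the minimizer of $f$. Let $V_a=\spn\{y_b-y_1:b\le a\}$, and let $M_a$ be the compression of $M$ to $V_a$, with $\det M_1=1$. The gradient $g_a=\nabla f(y_a)$ is orthogonal to $V_a$. Since $f(y_{a+1})<f(y_a)$, convexity implies that $\dim V_{a+1}=\dim V_a+1$. From $\nabla^2f\succeq M$ and Cramer's rule,
\[
f(y_a)-f(y_{a+1})\le\max_{d\in V_{a+1}}\Big(-g_a^{\TT}d-\tfrac12d^{\TT}Md\Big)\le\frac{\N{g_a}^2}2\cdot\frac{\det M_a}{\det M_{a+1}}\le L\,\delta_{t_a}\frac{\det M_a}{\det M_{a+1}} .
\]
Multiply these inequalities for $a=1,\dots,J$. By interlacing, $\det M_{J+1}\ge\mu_1\cdots\mu_J$. With $f(y_J)\ge f(x_{k+N})$ and Lemma~\ref{lem:select}, we obtain
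\[
c_{N,J}\,f(x_{k+N})\le\big(f(x_k)-f(x_{k+N})\big)\prod_{j=1}^J\frac L{\mu_j}.
\]
The claim follows from the bound for $c_{N,J}$ in \eqref{eq:gamma}.
\end{proof}

\end{document}
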